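\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb,booktabs}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\sign}{\operatorname{sign}}
\newcommand{\pf}{\noindent\textbf{Proof.} }
\newcommand{\epf}{\hfill$\Box$\medskip}
\journal{}

\begin{document}
\begin{frontmatter}
\title{Label Noise Tolerance of the Gaussian Kernel Support Vector Machine with 0-1 Soft Margin Loss: A Phase Transition at Small Bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The kernel support vector machine with the 0-1 soft margin loss ($L_{0/1}$-KSVM) is expected to resist label noise better than its convex surrogates. We prove that at small bandwidth it does, and that the effect has a critical input dimension. Let $m$ inputs have a density bounded above and below on $[0,1]^d$. Take the Gaussian kernel of bandwidth $(N/m)^{1/d}$ and a penalty proportional to $1/N$, with a fixed factor above an explicit threshold. Here $N$ is a large constant, so the number of samples in a kernel window does not grow with $m$. For $d\ge3$, the asymptotic excess risk of a global minimizer is at most $e^{-cN}$ times that of a coin toss, for every conditional law of the labels. Hence one choice of parameters tolerates every flipping rate below one half. For $d\le2$ this is false: already for uniform inputs and a constant clean label, the error is nearly one half when the flipping rate is close to one half. The hinge, squared hinge, least squares, pinball and logistic losses fail on the same example in every dimension, for every fixed $N$ and penalty. The proofs treat the trained classifier as a ground state of a random field model.
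\end{abstract}
\end{frontmatter}

\section{Introduction}

The support vector machine (SVM) of Cortes and Vapnik [1] is a standard tool for binary classification. For a training set $\{(x_i,y_i)\}_{i=1}^m\subseteq\R^d\times\{+1,-1\}$ and a kernel $k$ with reproducing kernel Hilbert space $H_k$, its nonlinear form is
\begin{equation}\label{svm}
\min_{f\in H_k}\ \frac12\|f\|^2+C\sum_{i=1}^m\ell\big(1-y_if(x_i)\big),
\end{equation}
where $C>0$ is the penalty parameter. The 0-1 soft margin loss $\ell_{0/1}(t)=\one\{t>0\}$ counts the samples that violate the margin. It is neither convex nor continuous, and it is usually replaced by a convex surrogate.

Wang et al.\ [2] developed optimality conditions and an algorithm for the linear SVM with the loss $\ell_{0/1}$ itself. Liu et al.\ [3] carried this framework over to kernels and named the model $L_{0/1}$-KSVM. They point out how little is known about what the surrogates lose, and they test the Gaussian $L_{0/1}$-KSVM on data with flipped labels. Related work treats duality [4] and consistency [5]. The question studied here is whether the kernel machine with the 0-1 loss has a tolerance to label noise that the surrogates provably lack.

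Earlier results on label noise follow two lines. The first concerns the population risk. Uniform flipping does not change the minimizers of the misclassification probability [6], whereas it can ruin convex methods over linear classes [7]. To transfer such statements to a sample, one needs a model that is small compared with $m$. The second line concerns nonparametric methods. Convex Gaussian SVMs are consistent when the bandwidth $h$ and the penalty are suitably chosen, with or without flipped labels [8--10]. In these results $N=mh^d$, the number of samples per kernel window, tends to infinity.

Neither line covers a fixed $N$, where the number of kernel windows is proportional to $m$. The classical rule of this kind is the vote of the $N$ nearest neighbours. Its worst asymptotic excess risk is of order $N^{-1/2}$ [11], and it becomes a coin toss as the flipping rate approaches $1/2$. One might expect the same from any machine built on so narrow a kernel. We show that the $L_{0/1}$-KSVM is different. Throughout, the inputs have a density bounded above and below on a cube, and the kernel is Gaussian. In (i) and (ii), $CN$ is fixed above an explicit threshold and $N$ is sufficiently large. The main contributions are the following.

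\noindent(i) For $d\ge3$, the asymptotic excess risk of a global minimizer is at most $e^{-cN}$ times that of a coin toss, whatever the conditional law of the labels. In particular, its asymptotic error on the clean labels is at most $e^{-cN}$ for all flipping rates below $1/2$ at once. A finite sample bound is also given.

\noindent(ii) For $d\le2$, uniform inputs and a constant clean label, the error is nearly $1/2$ when the flipping rate is close enough to $1/2$. So the restriction $d\ge3$ is necessary.

\noindent(iii) On the same example, the usual convex losses have error tending to $1/2$ in every dimension, for every fixed $N$ and $C$.

The reason is that the norm and the 0-1 loss together create two stable states, $f\approx1$ and $f\approx-1$, with a surface tension between them. The noise acts on these states as a random field. Imry and Ma [12] predicted that such a system stays ordered under a weak random field exactly when $d\ge3$. For the Ising model, order was proved by Imbrie [13] and by Bricmont and Kupiainen [14], and its absence for $d\le 2$ by Aizenman and Wehr [15]. K\"ulske [16] treated a model with continuous spins. A surface tension is put into a classifier on purpose in total variation regularization [17], while here it comes from the loss.

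Several ideas are borrowed from that literature. Flipping the disorder together with the configuration is the argument of Ding and Zhuang [18], which rests on the coarse-graining of Fisher, Fr\"ohlich and Spencer [19]. Thick contours are standard for Kac interactions [20]. The proof of (ii) follows the strategy of [15], in a form close to that of Dario, Harel and Peled [21]. Those theorems do not apply to \eqref{svm}. The functions in $H_k$ are analytic and the support vectors sit exactly on the discontinuity of the loss, so a local change can break constraints arbitrarily far away. There is also no monotonicity with which to pass from pure noise to a biased label law. We resolve the first difficulty by an exact relaxation, and the second by adding artificial samples that cancel the bias.

Section 2 fixes the setting. Section 3 presents the relaxation and the two theorems on the $L_{0/1}$-KSVM. Section 4 makes the comparison with convex losses, and Section 5 concludes. The proofs are in the appendix.

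\section{Preliminary knowledge}

We describe the statistical model and then rewrite \eqref{svm} in units of the bandwidth. Table \ref{tab} collects the main notation.

\begin{table}[htbp]
\centering
\caption{List of notations.}\label{tab}
\begin{tabular}{l|l}
\toprule
Notation & Description\\
\midrule
$N$, $\Lambda$, $b$ & $mh^d$, \ $(2\pi)^{d/2}CN$, \ $2\Lambda/N$\\
$\mu(x)$ & $\E(Y\mid X=x)$\\
$G(x)$ & $\pi^{-d/2}e^{-|x|^2}$\\
$Q_z$, $n_z$ & the cell $z+[0,1)^d$, $z\in\Z^d$, and its number of samples\\
$|A|$ & volume of $A$, or its cardinality if $A$ is finite\\
$V(S)$ & optimal value of the rescaled problem on the data $S$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Gaussian $L_{0/1}$-KSVM}

The samples are independent copies of $(X,Y)$, where $X$ has a density $p$ on $\Omega=[0,1]^d$ with $0<p_0\le p\le p_1$. The excess risk of the classifier $\sign f$, with ties counted against it, is
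\[
\mathcal E(f)=\int_\Omega|\mu|\,\one\{\mu f\le0\}\,p\,dx .
\]
A coin toss has excess risk $\frac12\E|\mu(X)|$. If deterministic clean labels are flipped independently at a rate $r<1/2$, then $|\mu|=1-2r$, and $\mathcal E(f)/\E|\mu(X)|$ is the probability of missing the clean label.

We use the kernel $k(x,x')=\exp(-|x-x'|^2/2h^2)$ and write the parameters as
\begin{equation}\label{par}
h=(N/m)^{1/d},\qquad C=\frac{\Lambda}{(2\pi)^{d/2}N}.
\end{equation}
Problem \eqref{svm} with $\ell=\ell_{0/1}$ is then the model of [3], since the constant coordinate appended there does not affect a Gaussian kernel. We denote by $\hat f$ any measurable choice of a global minimizer.

\subsection{Convolution representation}

Divide all inputs by $h$. The domain becomes $\Omega_h=[0,1/h]^d$, and we keep the names $p$ and $\mu$ for the rescaled functions. There are on average $Np$ samples per unit volume. Each $f\in H_k$ is $G*u$ for a unique $u\in L^2(\R^d)$, and $\|f\|^2=(2\pi)^{-d/2}\int u^2$. Up to a constant factor, the objective on a labelled set $S$ is
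\begin{equation}\label{H}
H_S(u)=\int u^2+b\,\#\{i:\ y_if(x_i)<1\},\qquad f=G*u .
\end{equation}
Since $G$ is a probability density,
\begin{equation}\label{var}
G*u^2=f^2+\operatorname{var}u,\qquad \operatorname{var}u(x):=\int G(x-x')\big(u(x')-f(x)\big)^2dx' .
\end{equation}
If the labels are fair coins, the mean of \eqref{H} therefore has density $\operatorname{var}u+f^2+\Lambda p\,\one\{|f|<1\}+\Lambda p$ on $\Omega_h$. The first term penalizes variation. The rest is minimized only at $f=\pm1$ precisely when $\Lambda p>1$. This is the threshold in the theorems below.

\section{Noise tolerance of $L_{0/1}$-KSVM}

\subsection{An exact relaxation}

We allow the margin to be lowered in each cell, at a price that depends on the local density of samples.

\begin{definition}[Relaxed problem]\label{def}
Numbers $(\rho_z)_{z\in\Z^d}$ are \emph{weights} for a finite labelled set $S$ if
\[
\rho_z\ge\max\{1,bn_z\},\qquad \rho_{z'}\le\rho_z(1+|z-z'|)^{1/2}\qquad\text{for all }z,z' .
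\]
For a constant $K_0\ge4$, put $q=2d+4$, $K_z=K_0\rho_z^q$ and
\begin{align*}
\psi_z(f)&=\min_{\xi\ge0}\big\{K_z\xi+b\,\#\{i:\ x_i\in Q_z,\ y_if(x_i)<1-\xi\}\big\},\\
F_S(u)&=\int u^2+\sum_z\psi_z(G*u).
\end{align*}
\end{definition}

We have $F_S\le H_S$ and $0\le\psi_z\le\rho_z$. Every minimizing slack $\xi$ is at most $1/4$, and $\psi_z$ is $K_z$-Lipschitz for the supremum norm on $Q_z$.

\begin{prop}\label{exact}
There are $K_0\ge4$ and $A_0\ge2$, depending only on $d$, such that $\min F_S=\min H_S=:V(S)$ for every finite $S$ and all weights for $S$. Every minimizer $\hat u$ of $H_S$ satisfies $\|\hat u\|_{L^2(Q_z)}\le A_0\rho_z$ and
\[
\hat u=\sum_i\alpha_iy_iG(\cdot-x_i),\qquad \alpha_i\ge0,\qquad \sum_{x_i\in Q_z}\alpha_i\le K_z\quad\text{for all }z,
\]
where $\alpha_i=0$ unless $y_i(G*\hat u)(x_i)=1$.
\end{prop}

The proof is in \ref{pf-exact}. That the support vectors lie on the surfaces $f=\pm1$ is known from [3]. What we need in addition are prices and bounds that do not depend on the total number of samples.

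\subsection{Dimension at least three}

For a function $g:\Omega\to[-1,1]$ with finitely many values, let $I_g$ be the union of $\partial\Omega$ and the discontinuity set of $g$. Put $v_h(g)=|\{x\in\R^d:\dist(x,I_g)\le h\}|$.

\begin{theorem}\label{main}
Let $d\ge3$ and $\Lambda p_0>1$. There are positive constants $c,c_1,N_0$, depending only on $d,\Lambda,p_0,p_1$, with the following property. For all $m\ge N\ge N_0$, every $\mu$ and every $g$ as above, the $L_{0/1}$-KSVM with parameters \eqref{par} satisfies
\begin{equation}\label{oracle}
\E\,\mathcal E(\hat f)\le e^{-cN}\,\E|\mu(X)|+c_1N^d\big(\|\mu-g\|_{L^1(\Omega)}+v_h(g)\big).
\end{equation}
Consequently, for fixed $N\ge N_0$ and every measurable $\mu:\Omega\to[-1,1]$,
\begin{equation}\label{asym}
\limsup_{m\to\infty}\E\,\mathcal E(\hat f)\le e^{-cN}\,\E|\mu(X)| .
\end{equation}
\end{theorem}

The proof is in \ref{pf-main}. The factor $\E|\mu(X)|$ is the essential point, because it makes the bound scale with the signal however weak the signal is. Dividing by it gives the next statement. For its last sentence, take $g=\mu$ in \eqref{oracle}.

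\begin{corollary}
Under the assumptions of Theorem \ref{main}, fix $N\ge N_0$. Let the clean label be $+1$ on a measurable set and $-1$ elsewhere, and flip the labels independently at any rate $r<1/2$. The probability that $\hat f$ misses the clean label of a new input has upper limit at most $e^{-cN}$ as $m\to\infty$. If the set has a Lipschitz boundary, this remains true for rates $r_m$ with $(1-2r_m)m^{1/d}\to\infty$.
\end{corollary}

When $1-2r$ is much smaller than $N^{-1/2}$, the labels in a kernel window carry almost no information about the clean label. The global minimizer thus combines evidence from arbitrarily many windows.

\subsection{Dimensions one and two}

\begin{theorem}\label{low}
Let $d\in\{1,2\}$ and $\Lambda>1$. Let $X$ be uniform on $\Omega$ and $\mu\equiv\theta>0$, so that the Bayes rule is the constant $+1$. For every $\eta>0$ there is $N_0$ such that, for each fixed $N\ge N_0$, the $L_{0/1}$-KSVM with parameters \eqref{par} satisfies
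\[
\liminf_{\theta\downarrow0}\ \liminf_{m\to\infty}\ \PP\big(\hat f(X)<0\big)\ge\frac12-\eta .
\]
\end{theorem}

Here $X$ is independent of the sample. The proof is in \ref{pf-low}. In a box of side $R$, the noise favours one sign by an amount of order $R^{d/2}$, while changing the sign in the box costs order $R^{d-1}$. The two compete exactly when $d\le2$.

\section{Comparison with convex surrogates}

\begin{theorem}\label{convex}
Let $\varphi:\R\to[0,\infty)$ be convex, of at most quadratic growth, and differentiable at $0$ with $\varphi'(0)<0$. Fix any $d\ge1$, $N>0$ and $C>0$. Let $f_\varphi$ solve \eqref{svm} with the loss terms $\varphi(y_if(x_i))$ and the Gaussian kernel of bandwidth $(N/m)^{1/d}$. If $X$ is uniform on $\Omega$ and $\mu\equiv\theta$, then
\[
\PP\big(f_\varphi(X)<0\big)\to\frac12\qquad\text{as }\theta\downarrow0\text{ and }m\to\infty .
\]
\end{theorem}

The proof is in \ref{pf-convex}. The theorem covers the hinge, squared hinge, least squares, pinball and logistic losses. For $d\ge3$ and the parameters of Theorem \ref{main}, replacing any of them by $\ell_{0/1}$ lowers the limiting error on this example from $1/2$ to at most $e^{-cN}$.

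\begin{remark}
The comparison is made at fixed $N$. For a given flipping rate, a convex SVM can be made accurate by enlarging the bandwidth and retuning the penalty. Theorems \ref{low} and \ref{convex} exclude a guarantee that is uniform in the flipping rate, and Theorem \ref{main} provides one.
\end{remark}

\section{Conclusion}

We studied the Gaussian $L_{0/1}$-KSVM with a large fixed number of samples per kernel window and $\Lambda p_0>1$. It tolerates all flipping rates below one half if the input dimension is at least three, and it does not in dimensions one and two. The usual convex surrogates lack this property in every dimension. Our results concern global minimizers, and the constants have not been optimized. It remains open whether an efficient algorithm, such as the one in [3], can find solutions with the same tolerance.

\section*{References}
\begingroup\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

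[1] C. Cortes, V. Vapnik, Support-vector networks, Machine Learning 20 (1995) 273--297.

[2] H. Wang, Y. Shao, S. Zhou, C. Zhang, N. Xiu, Support vector machine classifier via $L_{0/1}$ soft-margin loss, IEEE Trans. Pattern Anal. Mach. Intell. 44 (2022) 7253--7265.

[3] J. Liu, L.-W. Huang, Y.-H. Shao, W.-J. Chen, C.-N. Li, Nonlinear kernel support vector machine with 0-1 soft margin loss, arXiv:2203.00399.

[4] P. Zhang, N. Xiu, H. Qi, Local duality for sparse support vector machines, arXiv:2601.20170.

[5] J. P. Brooks, Support vector machines with the ramp loss and the hard margin loss, Operations Research 59 (2011) 467--479.

[6] N. Manwani, P. S. Sastry, Noise tolerance under risk minimization, IEEE Trans. Cybernetics 43 (2013) 1146--1151.

[7] P. M. Long, R. A. Servedio, Random classification noise defeats all convex potential boosters, Machine Learning 78 (2010) 287--304.

[8] I. Steinwart, C. Scovel, Fast rates for support vector machines using Gaussian kernels, Ann. Statist. 35 (2007) 575--607.

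[9] T. Hamm, I. Steinwart, Adaptive learning rates for support vector machines working on data with low intrinsic dimension, Ann. Statist. 49 (2021) 3153--3180.

[10] T. I. Cannings, Y. Fan, R. J. Samworth, Classification with imperfect training labels, Biometrika 107 (2020) 311--330.

[11] L. Devroye, L. Gy\"orfi, G. Lugosi, A Probabilistic Theory of Pattern Recognition, Springer, 1996.

[12] Y. Imry, S.-K. Ma, Random-field instability of the ordered state of continuous symmetry, Phys. Rev. Lett. 35 (1975) 1399--1401.

[13] J. Z. Imbrie, The ground state of the three-dimensional random-field Ising model, Comm. Math. Phys. 98 (1985) 145--176.

[14] J. Bricmont, A. Kupiainen, Phase transition in the 3d random field Ising model, Comm. Math. Phys. 116 (1988) 539--572.

[15] M. Aizenman, J. Wehr, Rounding effects of quenched randomness on first-order phase transitions, Comm. Math. Phys. 130 (1990) 489--528.

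[16] C. K\"ulske, The continuous spin random field model: ferromagnetic ordering in $d\ge3$, Rev. Math. Phys. 11 (1999) 1269--1314.

[17] N. Garc\'ia Trillos, R. Murray, A new analytical approach to consistency and overfitting in regularized empirical risk minimization, European J. Appl. Math. 28 (2017) 886--921.

[18] J. Ding, Z. Zhuang, Long range order for random field Ising and Potts models, Comm. Pure Appl. Math. 77 (2024) 37--51.

[19] D. S. Fisher, J. Fr\"ohlich, T. Spencer, The Ising model in a random magnetic field, J. Stat. Phys. 34 (1984) 863--870.

[20] E. Presutti, Scaling Limits in Statistical Mechanics and Microstructures in Continuum Mechanics, Springer, 2009.

[21] P. Dario, M. Harel, R. Peled, Quantitative disorder effects in low-dimensional spin systems, Comm. Math. Phys. 405 (2024).

[22] S. Boucheron, G. Lugosi, P. Massart, Concentration Inequalities, Oxford University Press, 2013.

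[23] R. L. Wilder, Topology of Manifolds, American Mathematical Society, 1949.

\endgroup

\appendix
\section{Proofs of all theorems}

We work in the units of Section 2.2 and write $f=G*u$, $f'=G*u'$, and so on. Unless stated otherwise, the constants in $\lesssim$ and $O(\cdot)$ depend only on $d,\Lambda,p_0,p_1$. In the proofs of Theorems \ref{main} and \ref{low}, $N$ is large. The threshold for $N$ and the constant $c>0$ in $e^{-cN}$ may also depend on auxiliary parameters that are fixed before $N$.

\subsection{Proof of Proposition \ref{exact}}\label{pf-exact}

Here the implied constants depend only on $d$, and not on $K_0$. The second part of $F_S$ is a bounded continuous function of finitely many linear functionals, so $F_S$ has a minimizer $u$.

Fix $z$ and put $a=\|u\|_{L^2(Q_z)}$. Setting $u$ to zero on $Q_z$ changes $f$ on $Q_{z'}$ by $O(ae^{-|z-z'|})$. By minimality, and by $\min\{s,t\}\le s^{1-\vartheta}t^\vartheta$ with $\vartheta=1/(2q)$,
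\[
a^2\lesssim\sum_{z'}\min\big\{\rho_{z'},\,K_{z'}ae^{-|z-z'|}\big\}\lesssim K_0^{\vartheta}\rho_z^{3/2}a^\vartheta .
\]
Hence $a\le A_0\rho_z$ with $A_0=c_dK_0^{1/(2q)}$ and some $c_d\ge2$.

Next put $M=A_0\rho_z$ and $\omega(x)=(1+|x-z|/T)^{-d-2}$, where $T=c_d'M^2$ and $c_d'$ is large. Then $\omega\ge1/2$ on $Q_z$, and
\[
|\omega(x')-\omega(x)|\lesssim\omega(x)\frac{(1+|x-x'|)^{d+4}}{T+|x-z|}.
\]
Since $\|u\|_{L^2(Q_{z'})}\le M(1+|z-z'|)^{1/2}$, it follows that
\[
|G*(\omega u)(x)-\omega(x)f(x)|\lesssim\omega(x)\frac{M(1+|x-z|)^{1/2}}{T+|x-z|}\le\omega(x)\frac M{\sqrt T}.
\]
For $c_d'$ large this gives
\begin{equation}\label{repair}
y_i\,G*(\omega u)(x_i)\ge\omega(x_i)/2\qquad\text{whenever }y_if(x_i)\ge3/4 .
\end{equation}
Moreover $\int\omega u^2\lesssim M^2T^{d+1}\lesssim K_0^{1/2}\rho_z^q$. We fix $K_0$ so large that $\int\omega u^2\le K_z/10$.

Suppose that a minimizing slack $\xi$ in $Q_z$ is positive. For small $t>0$, replace $u$ by $(1+t\omega)u$ and $\xi$ by $\xi-t/4$, keeping the other slacks. By \eqref{repair} no new violation appears in any cell. The objective changes by at most $tK_z/5-tK_z/4+o(t)<0$, which is impossible. So all slacks vanish and $F_S(u)=H_S(u)$. As $F_S\le H_S$, the minima agree and every minimizer $\hat u$ of $H_S$ minimizes $F_S$.

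Finally, $\hat u$ has the least norm subject to the margin constraints that it satisfies. The KKT conditions give the stated expansion. Pairing the expansion with $\omega\hat u$ and using \eqref{repair} gives $\frac14\sum_{x_i\in Q_z}\alpha_i\le\int\omega\hat u^2\le K_z/10$. \epf

\subsection{Lemmas for the proofs of Theorems \ref{main} and \ref{low}}

\subsubsection{The energy of a cell}

Put $\rho_*=1+32\Lambda p_1$. From now on a point set carries the weights
\[
\rho_z=\max\Big\{\rho_*,\ \sup_{z'}bn_{z'}(1+|z-z'|)^{-1/2}\Big\},
\]
which do not depend on the labels. If the counts are binomial or Poisson with means at most $2p_1N$, Chernoff's inequality gives
\begin{equation}\label{tail}
\PP(bn_z\ge t)\le e^{-Nt/(2\Lambda)}\qquad(t\ge\rho_*).
\end{equation}
Thus $\PP(\rho_z>\rho_*)\le e^{-cN}$, and each moment of $\rho_z$ is bounded uniformly in $N$.

We call $u$ \emph{tame at $z$} if $\|u\|_{L^2(Q_{z'})}\le A_0\rho_z(1+|z-z'|)^{1/2}$ for all $z'$. We call it \emph{tame} if this holds for every $z$, or equivalently if $\|u\|_{L^2(Q_z)}\le A_0\rho_z$ for every $z$. If $u$ is tame at $z$, each derivative of $f$ is $O(\rho_z)$ on $Q_z$, with a constant depending on its order.

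A cell is \emph{inner} if it is contained in $\Omega_h$, and \emph{outer} otherwise. Define
\begin{align*}
e_z(u)&=\int_{Q_z}(G*u^2-1)+
\begin{cases}\psi_z(f)-bn_z/2,&Q_z\text{ inner},\\ 3\int_{Q_z}\big||f|-1\big|,&Q_z\text{ outer},\end{cases}\\
D_z(u)&=\int_{Q_z}\Big(\operatorname{var}u+\big||f|-1\big|\Big).
\end{align*}
The energy $e_z$ is unchanged if $u$ and all labels in $Q_z$ change sign. It is at least $-1-\rho_z/2$, and on outer cells it is at least $D_z\ge0$. If $u,u'$ are tame at $z$ and agree within distance $t$ of $Q_z$, the decay of $G$ gives
\begin{equation}\label{local}
\sup_{Q_z}|f-f'|\lesssim\rho_ze^{-t},\qquad|e_z(u)-e_z(u')|\lesssim\rho_z^{q+1}e^{-t}.
\end{equation}
The second bound also holds separately for $\psi_z$ and for $\int_{Q_z}G*u^2$. Both bounds persist if $A_0$ is replaced by a fixed multiple.

Let $p_0\le\lambda(x)\le2p_1$ and let $1/\varepsilon$ be a large integer. Divide each cell into subcubes $P$ of side $\varepsilon$. An inner cell is \emph{balanced} if, for each of its subcubes and each sign $\sigma$,
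\[
\Big|\,b\,\#\{i:x_i\in P,\ y_i=\sigma\}-\Lambda\int_P\lambda\,\Big|\le\varepsilon|P| .
\]
For samples of intensity $N\lambda$ with fair labels, this fails with probability at most $e^{-cN}$. A cell is \emph{regular} if $\rho_z=\rho_*$ and it is outer or balanced. Put $\gamma=\min\{1,\Lambda p_0-1\}>0$.

\begin{lemma}\label{well}
Let $Q_z$ be regular and let $u$ be tame at $z$. Then $e_z(\pm1)\le2\varepsilon$ and $e_z(u)\ge\gamma D_z(u)-O(\varepsilon)$. There is $\zeta\in(0,1)$, independent of $\varepsilon$ and $N$, such that $D_z(u)\le\zeta$ implies, for one sign $\sigma$,
\[
\sigma f\ge\tfrac12\ \text{ on }\overline{Q_z},\qquad\|u-\sigma\|^2_{L^2(Q_z)}\le\min\{1,\,O(D_z(u))\}.
\]
\end{lemma}

\pf The first two claims are immediate for outer cells, and the first follows from balance for inner cells. For the second, let $\xi$ be a minimizing slack. The function $f$ is $O(1)$-Lipschitz on the cell. So in each subcube all samples of at least one label are violated. All samples of both labels are violated if the subcube meets $\{|f|<1-\xi'\}$, for a suitable $\xi'=\xi+O(\varepsilon)$. Therefore
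\[
\psi_z(f)-bn_z/2\ge K_z\xi+(1+\gamma)\,|Q_z\cap\{|f|<1-\xi'\}|-O(\varepsilon).
\]
For $t\ge0$ we have $t^2-1+(1+\gamma)\one\{t<1-\xi'\}\ge\gamma|t-1|-3\xi'$. Together with \eqref{var} and $K_z\ge3$, this proves the second claim.

The Lipschitz bound also gives $\sup_{Q_z}||f|-1|\lesssim D_z^{1/(d+1)}$ when $D_z\le1$. For small $\zeta$, then, $|f-\sigma|\le1/2$ on the cell for one sign $\sigma$. Since $G$ is bounded below on $Q_z-Q_z$, we get $\int_{Q_z}(u-\sigma)^2\lesssim\int_{Q_z}(\operatorname{var}u+(f-\sigma)^2)\le D_z$. \epf

\subsubsection{Order under pure noise}

In this part $d\ge3$. The samples form a Poisson process of intensity $N\lambda$ on $\Omega_h$, and the labels $y$ are independent fair coins. Let $\mathcal U$ be the set of tame functions that equal $1$ outside a bounded set, and put
\[
W_y(u)=\sum_{z\in\Z^d}e_z(u),\qquad M(y)=\inf_{u\in\mathcal U}W_y(u).
\]
The series converges, $M(y)$ is finite, and changing one label changes $M(y)$ by at most $b$. We write $y^A$ for the labels obtained by flipping those in a region $A$.

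Let $L$ be a large integer, and tile $\R^d$ by closed \emph{blocks} of side $L^2$. A block $B$ is regular if all its cells are, and $\rho_B$ denotes the largest weight in it. Fix a block $B_0$. A \emph{contour of size $\nu$} is a connected union $\Gamma$ of $\nu$ blocks with $\dist(\Gamma,B_0)\le\nu L^2$. There are $e^{O(\nu)}$ such contours.

\begin{lemma}\label{disorder}
Fix $L$ and $\varepsilon$. With probability at least $1-e^{-cN}$, every contour $\Gamma$ of any size $\nu$ satisfies:

(a) the sum of $\rho_B^{q+1}$ over the irregular blocks of $\Gamma$ is at most $\varepsilon\nu$;

(b) $|M(y^A)-M(y)|\le\varepsilon\nu$ for every union $A$ of bounded components of $\R^d\setminus\Gamma$.
\end{lemma}

\pf (a) Blocks contain an unbalanced cell independently, each with probability at most $e^{-cN}$. Let $\varepsilon'=\varepsilon/(2\rho_*^{q+1})$. The probability that some contour has more than $\varepsilon'\nu$ such blocks is at most $\sum_\nu e^{O(\nu)-cN\varepsilon'\nu}$, which is exponentially small in $N$. This accounts for the irregular blocks with $\rho_B=\rho_*$.

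For $t\in\{\rho_*,2\rho_*,4\rho_*,\dots\}$, call a cell $t$-heavy if $t\le bn_z<2t$. If $\rho_B>\rho_*$, then for some $t$ we have $\rho_B\le2t$ and a $t$-heavy cell lies within distance $4t^2$ of $B$. One cell is that close to $O(t^{2d})$ blocks. Let $R_t$ be a large constant multiple of $t^{q+2d+2}/\varepsilon$. It suffices to show that, for every $t$, fewer than $i=\lceil\nu/R_t\rceil$ cells within distance $4t^2$ of $\Gamma$ are $t$-heavy. These cells lie in a connected union of $O(i)$ grid cubes of side $R_tL^2$ that covers $B_0$, and there are $e^{O(i)}$ such unions. By \eqref{tail} and independence, the probability that one of them contains $i$ heavy cells is at most
\[
\big(O(1)\,(R_tL^2)^de^{-Nt/(2\Lambda)}\big)^i .
\]
The sum over $i\ge1$ and over $t$ is at most $e^{-cN}$.

(b) We follow [18, 19]. Suppose that $|A\triangle A'|\le v$. Condition on the positions and on the labels outside $A\triangle A'$. Then $M(y^A)-M(y^{A'})$ is an odd function of the remaining $n$ labels, with differences bounded by $2b$. Its moment generating function at $s$ is thus at most $e^{s^2b^2n/2}$ [22]. Averaging over the Poisson variable $n$ bounds it by $e^{O(vs^2/N)}$ for $|s|b\le1$. Hence
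\begin{equation}\label{incr}
\PP\big(|M(y^A)-M(y^{A'})|>x\big)\le2e^{-cNx^2/v}\qquad(0<x\le v).
\end{equation}

Now measure lengths in blocks. The set $A$ in (b) has perimeter $O(\nu)$. Let $A_j$ be the union of the dyadic cubes of side $2^j$ of which $A$ fills more than half, so that $A_0=A$ up to a null set. The relative isoperimetric inequality in one cube gives $|A_j\triangle A|\lesssim\nu2^j$. In two adjacent cubes, it shows that $A_j$ has at most $\nu_j=O(\nu2^{-j(d-1)})$ boundary faces of side $2^j$. In particular $A_j$ is empty unless $4^j\lesssim\nu$.

Each of these faces lies within $O(2^j)$ of $\Gamma$. Order them along a walk of length $O(\nu)$ that starts in $B_0$ and visits all of $\Gamma$. The successive displacements are at most $\nu_j$ integer vectors of total length $O(\nu)$. With the orientations of the faces, they determine $A_j$. So for given $\nu$, the number of pairs $(A_j,A_{j+1})$ is at most $\exp(O((j+1)\nu4^{-j}))$. Here we used $d\ge3$.

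Apply \eqref{incr} to each pair with $x=\varepsilon\nu2^{-j/4}/10$. The failure probability is at most $2\exp(-cN\nu2^{-3j/2})$. For large $N$ this dominates the number of pairs. Also $\nu2^{-3j/2}\gtrsim\nu^{1/4}$ for the $O(1+\log\nu)$ relevant values of $j$. Summing over $j$ and $\nu$ gives a failure probability of at most $e^{-cN}$. Outside this event, the increments add up to at most $\varepsilon\nu$. \epf

\begin{lemma}\label{order}
Put $\kappa=\gamma\zeta/4$. For each cell $Q$, with probability at least $1-e^{-cN}$, every $u\in\mathcal U$ with $W_y(u)\le M(y)+\kappa$ satisfies $f>0$ on $Q$.
\end{lemma}

\pf Let $B_0$ contain $Q$ and assume the conclusions of Lemma \ref{disorder}. The parameters $L$ and $\varepsilon$ are chosen at the end. Suppose that such a $u$ has $f\le0$ somewhere on $Q$.

\emph{Step 1: the contour.} Call a block bad if it is irregular or if the sum of $D_z(u)$ over its cells exceeds $\zeta$. There are finitely many bad blocks. By Lemma \ref{well}, $f$ has no zero on any other block, and $f>0$ near infinity. So either $B_0$ is bad, or the bad blocks separate its interior from infinity.

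We use two Phragm\'en--Brouwer properties of Euclidean space [23, Ch.~II]. If finitely many disjoint compact sets together separate two points, then one of them does. Also, each component of the complement of a connected compact set has a connected boundary.

By the first property, some component $\Gamma$ of the union of the bad blocks contains or encloses $B_0$. It is a contour, of size $\nu$ say. The other blocks that touch $\Gamma$ form its \emph{layer}, and none of them is bad. By the second property, for each component $U$ of $\R^d\setminus\Gamma$, the function $f$ has one sign $\sigma_U$ on all layer blocks whose interior lies in $U$. Let $\sigma$ be this sign for the unbounded component, and let $A$ be the union of the components with $\sigma_U\ne\sigma$.

\emph{Step 2: removing the contour.} Let $t_z$ be the distance from $Q_z$ to $\Gamma$ in the maximum norm. The sum of $D_z$ over the layer is $O(\nu)$. Hence for some integer $j\in[3,L-3]$, the \emph{shell} $\{z:(j-1)L\le t_z\le(j+2)L\}$, which lies in the layer, has $\sum D_z\lesssim\nu/L$. Choose a smooth $\chi:\R^d\to[0,1]$ that vanishes within distance $jL$ of $\Gamma$ and equals $1$ beyond distance $(j+1)L$, with derivatives of order $i$ bounded by $O_i(L^{-i})$. Define
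\[
u'=\sigma\ \text{ on }\Gamma,\qquad u'=\sigma\big(1+\chi\,(\sigma_Uu-1)\big)\ \text{ on each }U .
\]
On shell cells $\|u'\|_{L^2(Q_z)}\le2$ by Lemma \ref{well}. On the other cells $u'$ is $\sigma$ or $\pm u$. Thus $u'\in\mathcal U$. Let $\Delta_z$ be $e_z(u')$ for the labels $y^A$ minus $e_z(u)$ for the labels $y$. There are three cases.

{\bf Case (i):} $t_z<(j-1)L$. Here $u'=\sigma$ within distance $L-1$ of the cell. Balance is preserved when all labels in a cell are flipped. So \eqref{local} and Lemma \ref{well} give $\Delta_z\le-\gamma D_z+O(\varepsilon+e^{-L})$ on regular cells. On the other cells, which lie in $\Gamma$, we have $\Delta_z\lesssim\rho_z^{q+1}$. Every regular block of $\Gamma$ has $\sum D_z>\zeta$. By Lemma \ref{disorder}(a), the total is at most
\[
-\gamma\zeta(1-\varepsilon)\nu+O\big(\nu L^{2d}(\varepsilon+e^{-L})\big).
\]

{\bf Case (ii):} $t_z>(j+2)L$. Within distance $t_z-(j+1)L$ of the cell, $u'$ is $u$ multiplied by the same sign as the labels. The weights equal $\rho_*$ on the layer and grow at most like the square root of the distance from it. By \eqref{local}, the total is $O(\nu L^{2d}e^{-L})$.

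{\bf Case (iii):} $Q_z\subset U$ is in the shell. Define $w=\sigma_Uu-1$ on all of $\R^d$, and put $\phi=G*w=\sigma_Uf-1$. Then $\|\phi\|_{L^1(Q_z)}\le D_z$. By \eqref{local}, we may replace $u'$ by $\sigma(1+\chi w)$ at a cost of $O(e^{-L})$.

Let $n=2d+1$. In $G*(\chi w)(x)$, expand $\chi$ around $x$ with a Taylor remainder of order $n$. A polynomial times $G$ is a linear combination of derivatives of $G$ of no higher order than its degree. Therefore
\[
\sup_{Q_z}|G*(\chi w)-\chi\phi|\lesssim L^{-1}\|\phi\|_{C^n(Q_z)}+L^{-n}.
\]
All derivatives of $\phi$ are bounded on $Q_z$. Interpolating between $L^1$ and a sufficiently high derivative (Gagliardo--Nirenberg) gives $\|\phi\|_{C^n(Q_z)}\lesssim D_z^{1-1/n}$. By Young's inequality,
\begin{equation}\label{comm}
\sup_{Q_z}|G*(\chi w)-\chi\phi|\lesssim D_z+L^{-n}.
\end{equation}
Since $(1+\chi w)^2\le u^2+2(\chi-1)w$, the term $\int_{Q_z}G*u^2$ increases by at most $O(D_z+L^{-n})$. In an inner cell, a sample that was satisfied with the minimizing slack $\xi$ has label $\sigma_U$ and $\phi\ge-\xi$. Its new label is $\sigma$, and $\chi\phi\ge-\xi$ at its position. By \eqref{comm}, it stays satisfied once the slack is raised by $O(D_z+L^{-n})$. The corresponding bound for an outer cell is immediate from \eqref{comm}. So $\Delta_z\lesssim D_z+L^{-n}$, and the total over the shell is $O(\nu/L)$.

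\emph{Step 3.} Choose $L$ large, and then $\varepsilon<\kappa$ small. The three cases give $W_{y^A}(u')\le W_y(u)-2\kappa\nu$. Hence $M(y^A)\le M(y)-\kappa\nu$, which contradicts Lemma \ref{disorder}(b). \epf

\subsubsection{A wrong sign needs a nearby sample}

\begin{lemma}\label{nearby}
There is a constant $R$ with the following property. Let $Q_z$ be an inner cell at distance more than $R$ from $\partial\Omega_h$. With probability at least $1-e^{-cN}$ over the training sample, the following holds for both signs $\sigma$. If $\sigma\hat f\le0$ somewhere on $Q_z$, then some cell $Q_{z'}$ with $|z'-z|\le R$ has $\rho_{z'}=\rho_*$ and contains a sample with $y_i=-\sigma$ and $y_i\hat f(x_i)\ge1$.
\end{lemma}

\pf Let $B\supset Q_z$ be a cube of cells of side $R_0$, where $1\ll R_0\ll R$. With the stated probability, all weights within distance $R$ of $z$ equal $\rho_*$, and $B$ contains $n$ samples with $bn/2\ge(1+\gamma/2)R_0^d$.

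Some sample in $B$ satisfies its margin constraint. Otherwise, replace $\hat u$ on $B$ by the constant equal to the majority label in $B$. By \eqref{local}, the relaxed objective of the new function is at most
\[
H_S(\hat u)+R_0^d-bn/2+O(R_0^{d-1}).
\]
For $R_0$ large this is less than $V(S)$, contradicting Proposition \ref{exact}.

Suppose that no cell as in the statement exists. Use Proposition \ref{exact} to write $\sigma\hat f=f_+-f_-$, where $f_\pm$ is the sum of $\alpha_i(G*G)(\cdot-x_i)$ over the samples with label $\pm\sigma$. The coefficients in $Q_{z'}$ add up to $O((1+|z-z'|)^{q/2})$. The satisfied sample in $B$ has label $\sigma$, so $f_+\ge1$ there. Hence $f_+$ has coefficients of total size at least $1/2$ within a distance $R_1$ of $z$, where $R_1$ does not depend on $R$ or $N$. So on $Q_z$, the function $f_+$ is bounded below by a positive constant independent of $R$ and $N$. The function $f_-$ has no terms in the cells within distance $R$, so $f_-\lesssim e^{-R}$ on $Q_z$. For $R$ large, $\sigma\hat f>0$ on $Q_z$. \epf

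\subsection{Proof of Theorem \ref{main}}\label{pf-main}

Rescale $g$ and $I_g$, and now let $t_z=\dist(Q_z,I_g)$. Put $\mathcal A=h^{-d}v_h(g)$. Then $\sum_ze^{-t_z}\lesssim\mathcal A$ and $\mathcal A\ge h^{1-d}$. On an inner cell with $t_z>0$, the function $g$ is a constant $g_z$. On the other cells put $g_z=0$. Let $s_z=1$ if $g_z\ge0$, and $s_z=-1$ otherwise. Integrals without a stated domain are over $\Omega_h$.

Let $S$ be the training sample. Let $T$ be an independent Poisson process of \emph{artificial samples}, with intensity $N|\mu|p$ and labels $-\sign\mu$. We estimate from both sides the quantity
\[
\Delta(S,T)=V(S)+b|T|-V(S\cup T),
\]
which measures what can be gained by fitting the artificial samples.

\emph{Step 1: upper bound.} Couple $S$ with a Poisson sample $S'$ of mean size $m$ by adding or deleting points. Each such point changes $\Delta$ by at most $2b$. So replacing $S$ by $S'$ changes $\E\Delta$ by at most $2b\sqrt m\lesssim\mathcal A$.

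The union $S'\cup T$ is a Poisson process with $\lambda=p(1+|\mu|)$ and \emph{fair} labels $y$. Use its weights, and put
\[
Z=\sum_z\rho_z^{q+1}e^{-t_z},\qquad c_*=\sum_{Q_z\text{ inner}}(1+bn_z/2).
\]
Then $\E Z\lesssim\mathcal A$. Take a minimizer of $H_{S'\cup T}$ and reset it to $1$ on the outer cells. The result belongs to $\mathcal U$, so \eqref{local} gives
\begin{equation}\label{one}
c_*+M(y)\le V(S'\cup T)+O(Z).
\end{equation}

Let $y^s$ be obtained by multiplying the labels in each $Q_z$ by $s_z$. Given the positions, $y^s$ has the same law as $y$. Choose $u^+\in\mathcal U$, as a measurable function of the labelled union, with $W_{y^s}(u^+)\le M(y^s)+\kappa$. Define $v=s_zu^+$ on each inner cell $Q_z$, and $v=0$ on the outer cells. Within distance $t_z-\sqrt d$ of an inner cell $Q_z$ we have $v=s_zu^+$. The outer terms of $W_{y^s}(u^+)$ are nonnegative. So \eqref{local} gives
\begin{equation}\label{two}
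F_{S'\cup T}(v)\le c_*+M(y^s)+O(Z).
\end{equation}

Call an artificial sample \emph{fitted} if $y_i(G*v)(x_i)\ge3/4$, and let $n_T$ be the number of fitted ones. The others are violated for every minimizing slack. Proposition \ref{exact}, applied to $S'$ with the present weights, yields
\[
V(S')\le F_{S'}(v)\le F_{S'\cup T}(v)-b(|T|-n_T).
\]
With \eqref{one}, \eqref{two} and $\E M(y^s)=\E M(y)$, this gives $\E\Delta(S',T)\le b\,\E n_T+O(\mathcal A)$.

A fitted sample in $Q_z$ is of at least one of three kinds.
\begin{itemize}
\item The cell is outer, or $t_z=0$, or $|G*v-s_zG*u^+|\ge3/4$ somewhere on it. Then $\rho_ze^{-t_z}\gtrsim1$, and these cells contribute $O(Z)$ to $bn_T$.
\item The cell is not of that kind, and the label is $s_z$. Then $|\mu|\le|\mu-g|$ at the sample. The expected contribution is $O(\int|\mu-g|)$.
\item The cell is not of that kind, and the label is $-s_z$. Then $G*u^+$ is not positive on all of $Q_z$, an event of probability at most $e^{-cN}$ by Lemma \ref{order}. Given the labelled union, a point at $x$ is artificial with probability at most $2|\mu(x)|\le2|g_z|+2|\mu(x)-g(x)|$. By Cauchy--Schwarz, the expected contribution of the cell is $O(e^{-cN/2}|g_z|+\int_{Q_z}|\mu-g|)$.
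\end{itemize}
After decreasing $c$, we obtain
\begin{equation}\label{upper}
\E\Delta(S,T)\lesssim e^{-cN}\int|g|+\int|\mu-g|+\mathcal A .
\end{equation}

\emph{Step 2: lower bound.} Condition on $S$. Call an inner cell with $t_z>0$ \emph{exposed} if its weight for $S$ is $\rho_*$ and it contains a sample with $y_i=-s_z$ and $y_i\hat f(x_i)\ge1$. Put $\xi_*=b/(2K_0(3\rho_*)^q)$. On an exposed cell $\hat f$ is $O(1)$-Lipschitz. So the cell contains a set $E_z$, of volume of order $N^{-d}$, on which $-s_z\hat f\ge1-\xi_*$.

Call an exposed cell \emph{successful} if two conditions hold. First, $T$ has exactly one point in $E_z$, and its label is $-s_z$. Second, the weight at $z$ of $T\setminus E_z$ is $\rho_*$. The two conditions are independent, so success has probability
\[
\gtrsim N\int_{E_z}(s_z\mu)_+\ge N\Big(|g_z||E_z|-\int_{Q_z}|\mu-g|\Big).
\]
In a successful cell the weight of $S\cup T$ is at most $3\rho_*$. The slack $\xi_*$ then costs at most $b/2$ and satisfies one artificial sample. Evaluate $F_{S\cup T}$ at $\hat u$, with this slack in the successful cells and zero slack elsewhere. By Proposition \ref{exact}, $\Delta(S,T)$ is at least $b/2$ times the number of successful cells. Hence
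\begin{equation}\label{lower}
\E\sum_{Q_z\text{ exposed}}|g_z|\lesssim N^d\Big(\E\Delta(S,T)+\int|\mu-g|\Big).
\end{equation}

\emph{Step 3: conclusion.} Pointwise, $|\mu|\one\{\mu\hat f\le0\}\le|g|\one\{g\hat f\le0\}+|\mu-g|$. The cells with $t_z\le R$ have total volume $O(\mathcal A)$. For every other inner cell, $g_{z'}=g_z$ whenever $|z'-z|\le R$. Lemma \ref{nearby} therefore gives
\[
\E\int|\mu|\one\{\mu\hat f\le0\}\lesssim e^{-cN}\int|g|+\E\sum_{Q_z\text{ exposed}}|g_z|+\int|\mu-g|+\mathcal A .
\]
Insert \eqref{lower} and \eqref{upper}, and use $\int|g|\le\int|\mu|+\int|\mu-g|$. Absorb the factor $O(N^d)$ in front of $e^{-cN}$ by decreasing $c$. Multiplying by $h^d$ proves \eqref{oracle}.

For \eqref{asym}, take $g$ constant on the cubes of a fixed grid in $\Omega$, so that $v_h(g)\to0$ as $m\to\infty$. Then let $g\to\mu$ in $L^1$. \epf

\subsection{Proof of Theorem \ref{low}}\label{pf-low}

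We may assume $\eta<1/2$. Consider first a Poisson process of intensity $N$ on all of $\R^d$, with every cell treated as inner. Under $\PP_\theta$ the labels are independent with mean $\theta$, where $|\theta|\le1/N$. Cells are balanced, for $\lambda=1$, with probability at least $1-e^{-cN}$. A \emph{box} is a cube made of cells, and $u$ is tame on a box if it is tame at each of its cells. For a box $B$ of side $r$, put
\begin{gather*}
W_B(u)=\sum_{Q_z\subset B}e_z(u),\qquad Z_B=\sum_{Q_z\subset B}\rho_z^{q+1}e^{-\dist(Q_z,\partial B)},\\
O_B(u)=r^{-d}\int_B\max\{-1,\min\{1,f\}\}.
\end{gather*}
Note that $\E Z_B\lesssim r^{d-1}$.

Let $\mathcal L(B)$ consist of the functions $u$ that are tame on $B$ and satisfy
\[
W_{B'}(u)\le W_{B'}(v)+c_2Z_{B'}
\]
for every box $B'\subseteq B$ and every $v$ tame on $B'$. For a suitable constant $c_2$, a minimizer of $H_S$ belongs to $\mathcal L(B)$ whenever $S$ is a finite set with the given data in $B$ and with the given $\rho_z$ as weights. To see this, replace the minimizer by $v$ on $B'$ and use Proposition \ref{exact} and \eqref{local}. In particular $\mathcal L(B)$ is not empty.

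\emph{Step 1: most cells are pure.} Let $\beta>0$ be small in terms of $\eta$, and put $\delta=\beta^3$. Call $Q_z$ \emph{pure of sign $\sigma$} for $u$ if $\rho_z=\rho_*$ and
\[
\int e^{-|x-z|}(u(x)-\sigma)^2dx\le\delta^2 .
\]
Then $|f-\sigma|\lesssim\delta$ on $Q_z$. Let $u$ be any random function that is tame on $B$ and has $W_B(u)\le W_B(1)+c_2Z_B$. Lemma \ref{well} gives
\[
\E\sum_{Q_z\subset B\text{ regular}}D_z(u)\lesssim r^d(\varepsilon+e^{-cN}+1/r).
\]
If all cells within a large fixed distance of $z$ are regular and have sufficiently small $D_{z'}$, they share one sign, and $Q_z$ is pure by Lemma \ref{well} and tameness. Choose $\varepsilon$ small, and then $N$ and $r$ large. The expected fraction of cells of $B$ that are not pure is then at most $\delta$.

\emph{Step 2: response to a bias.} Let $M^\pm$ be the minimum of $W_B(u)$ over the functions tame on $B$ with $\pm O_B(u)\ge\eta$. It is attained, by weak compactness in $L^2_{\rm loc}$. We claim that, for large $N$ and $r$,
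\begin{equation}\label{response}
\frac d{d\theta}\E_\theta M^+\le-\frac{\Lambda\eta}2r^d\qquad(|\theta|\le1/N).
\end{equation}

Condition on the positions. Each label changes $M^+$ by at most $b$. So the cells with $|n_z-N|>\beta N$ contribute $O(\beta r^d)$ to the derivative on average. Fix any other cell. Let $y^{(j)}$ arise from $y$ by turning $j$ randomly chosen negative labels of this cell into positive ones, or all of them if there are fewer than $j$. If the cell has $n_z^-$ negative labels, its contribution to the derivative is
\[
\frac{\E_\theta\big[n_z^-\big(M^+(y^{(1)})-M^+(y)\big)\big]}{1-\theta}
=\frac{n_z}2\E_\theta\big[M^+(y^{(1)})-M^+(y)\big]+O(N^{-1/2}).
\]
Let $J=\lfloor\beta\sqrt N\rfloor$. For $j\le J$, the laws of $y^{(j)}$ and $y$ are at total variation distance $O(\beta)$, since this holds for a binomial count and its shift by $j$. Telescoping gives
\begin{equation}\label{tele}
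\E_\theta\big[M^+(y^{(1)})-M^+(y)\big]\le J^{-1}\E_\theta\big[M^+(y^{(J)})-M^+(y)\big]+O(\beta b).
\end{equation}

Let $u$ attain $M^+(y)$. We use it as a competitor for $y^{(J)}$, which increases the energy by at most $bJ$. Suppose that the cell is pure of sign $+$, and let $\xi_0$ be its minimizing slack. A slack of order $\delta$ would satisfy all positive samples. Hence $\xi_0\lesssim\delta$, and at most $O(\delta N)$ positive samples have $f<1-\xi_0$.

Put $\xi_1=\beta^2/\sqrt N$ and $\tau(t)=\min\{1,t_+/\xi_1\}$. Write $1-\xi_0-f=G*w$. By purity, $w$ lies in a ball $\mathcal B$ of radius $O(\delta)$ in the Hilbert space $L^2(e^{-|x-z|}dx)$. The number of negative samples in the cell with $f<1-\xi_0-\xi_1$ is at most
\[
\sum_{y_i=-1}\tau(G*w(x_i))\le O(\delta N)+\sup_{w'\in\mathcal B}\Big|\sum_{x_i\in Q_z}y_i\,\tau(G*w'(x_i))\Big| .
\]
The functionals $w'\mapsto G*w'(x_i)$ have norm $O(1)$. By the contraction inequality for Rademacher sums [22], the supremum has mean $O(\delta\sqrt N/\xi_1)=O(\beta N)$ for fair labels. The same bound holds under $\PP_\theta$, whose labels in the cell are at total variation distance $O(N^{-1/2})$ from fair ones.

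Now raise the slack by $\xi_1$, at a cost of $O(\xi_1)=O(\beta bJ)$. In expectation, all but $O(\beta J)$ of the flipped samples become satisfied, and each saves $b$. Let $\pi_z$ be the conditional probability that the cell is pure of sign $+$. The right side of \eqref{tele} is then at most $b(1-2\pi_z+O(\beta))$. So the cell contributes at most $\Lambda(1-2\pi_z)+O(\beta)$ to the derivative.

Step 1 applies to $u$, because the constant $1$ is a competitor. Since $O_B(u)\ge\eta$, the average of $2\pi_z-1$ over cells and positions is at least $\eta-O(\beta)$. This proves \eqref{response} for small $\beta$.

\emph{Step 3: the noise outweighs the boundary.} Put $\Xi=M^--M^+$. Flipping all labels exchanges $M^+$ and $M^-$. For $\theta=tr^{-d/2}$, with $t\ge1$ fixed and $r$ large, \eqref{response} gives
\[
\E_\theta\Xi=\E_{-\theta}M^+-\E_\theta M^+\ge\Lambda\eta\,t\,r^{d/2}.
\]
Given the positions, $\Xi$ is an odd function of the $n_B$ labels in $B$, with differences bounded by $2b$. Its conditional mean is at most $b\theta n_B$ in absolute value, and its conditional variance is at most $b^2n_B$. Thus $\E_\theta\Xi^2\lesssim t^2r^d$, and the Paley--Zygmund inequality gives
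\[
\PP_\theta\big(\Xi>\Lambda\eta\,t\,r^{d/2}/2\big)\gtrsim\eta^2 .
\]
Because $d\le2$, we have $\E Z_B\lesssim r^{d/2}$. For $t$ large, Markov's inequality yields $\PP_\theta(\Xi>c_2Z_B)\gtrsim\eta^2$. The likelihood ratio of the labels in $B$ has second moment $\E(1+\theta^2)^{n_B}=e^{Nt^2}$ under $\PP_0$. By Cauchy--Schwarz and symmetry,
\[
\PP_0\big(M^+>M^-+c_2Z_B\big)\gtrsim\eta^4e^{-Nt^2}
\]
for all large $r$. On this event, every $u\in\mathcal L(B)$ has $W_B(u)<M^+$, and hence $O_B(u)<\eta$.

\emph{Step 4: conclusion.} Let $X_B=\sup_{u\in\mathcal L(B)}O_B(u)\in[-1,1]$. If $B$ is divided into equal boxes, then $X_B$ is at most the average of their values of $X$. So along $r=2^i$, the mean $\E_0X_B$ decreases to a limit $x_*$. The same inequality and the ergodic theorem give $\E_0(X_B-x_*)_+\to0$. Hence $X_B\to x_*$ in $L^1$. By Step 3, $\PP_0(X_B\le\eta)$ stays bounded away from zero, so $x_*\le\eta$. Fix a large $r$ with $\E_0X_B\le2\eta$.

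Return to the training sample, and tile $\Omega_h$ by boxes of side $r$, up to a vanishing fraction of its volume. We have $\hat u\in\mathcal L(B)$ for each box. The variable $X_B$ depends only on the labelled points and the weights in $B$. By \eqref{tail}, these weights are determined by a large fixed neighbourhood of $B$, except with arbitrarily small probability. Therefore, for boxes far from $\partial\Omega_h$, the law of these data converges in total variation to their law under $\PP_0$, as $m\to\infty$ and then $\theta\downarrow0$.

In this limit, the expected average of $O_B(\hat u)$ is at most $2\eta$. By Step 1, the expected fraction of cells that are not pure is at most $\delta$. So the expected fraction of pure cells of sign $-$ is at least $1/2-\eta-O(\delta)$, and $\hat f<0$ on those cells. Since $\eta$ was arbitrary and $\delta$ is small in terms of $\eta$, the theorem follows. \epf

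\subsection{Proof of Theorem \ref{convex}}\label{pf-convex}

Here constants may depend on $d,N,C$ and $\varphi$, and $X$ is uniform on $\Omega_h$. Write $H^\varphi_S(u)=\int u^2+b\sum_i\varphi(y_if(x_i))$, with minimizer $u_\varphi$. Generate each label by setting it to $+1$ with probability $\theta$ and tossing a fair coin otherwise. Let $S_1$ and $S_0$ be the two resulting parts of the sample, and let $u_0$ minimize $H^\varphi_{S_0}$. Comparison with zero gives $\int f_0^2\le\int u_0^2\lesssim m$. By strong convexity and $\varphi\ge0$,
\[
\int(u_\varphi-u_0)^2\le H^\varphi_{S_0}(u_\varphi)-H^\varphi_{S_0}(u_0)\le b\sum_{x_i\in S_1}\varphi(f_0(x_i)).
\]
Given $S_0$, the points of $S_1$ are uniform on $\Omega_h$, which has volume $m/N$. The quadratic growth of $\varphi$ bounds the mean of the right side by $O(\theta m)$. Hence $\E(f_\varphi(X)-f_0(X))^2\lesssim\theta$. The law of $f_0(X)$ is symmetric. So it suffices to show that no weak limit of $f_0(X)$, as $\theta\downarrow0$ and $m\to\infty$, has an atom at zero.

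The function $f_0(X+\cdot)$ is entire. By Cauchy--Schwarz and $\int u_0^2\lesssim m$, its supremum on each compact subset of $\mathbb C^d$ has a bounded second moment. So along a subsequence it converges in law, locally uniformly and jointly with $S_0-X$. The limit is a stationary entire function $f_\infty$, together with a Poisson process $\Pi$ of intensity $N$ with fair labels. The real zeros of a nonzero entire function form a null set. By stationarity, $\PP(f_\infty(0)=0)=\PP(f_\infty\equiv0)$.

The optimality condition for $u_0$ gives
\[
f_0(X)=\sum_{x_i\in S_0}\alpha_iy_i\,(G*G)(X-x_i),\qquad\alpha_i\in-\tfrac b2\,\partial\varphi(y_if_0(x_i)).
\]
Here $|\alpha_i|\lesssim1+|f_0(x_i)|$, and $\sum_i|f_0(x_i)|\le\|u_0\|_2\,\|\sum_iG(\cdot-x_i)\|_2$. So $\E\sum_i|\alpha_i|\lesssim m$. Consequently the terms with $|x_i-X|>R$ tend to zero in $L^1$ as $R\to\infty$, uniformly in $m$ and $\theta$.

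On the event $f_\infty\equiv0$, the remaining coefficients converge to $-b\varphi'(0)/2\ne0$. On this event, therefore, $\sum_{(x,y)\in\Pi}y\,(G*G)(x)=0$ almost surely. But that sum has no atoms, as one sees by conditioning on everything except the position of the point nearest to the origin. Hence $\PP(f_\infty\equiv0)=0$, which completes the proof. \epf

\end{document}
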